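# Four-step termination of gradient descent in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

If its stepsizes may depend on the function and the starting point, gradient descent exactly minimizes every differentiable convex function on $\mathbf R^2$ that has a minimizer, in at most four steps. The stepsizes are real and not bounded in advance; five steps suffice if they must be nonnegative. Four is optimal. We construct one smooth strongly convex planar function and one starting point for which the terminal gap is bounded away from zero over all real three-step schedules. The four-step bound also holds without convexity: four real steps reach a stationary point of every coercive $C^1$ function on the plane. If there are finitely many stationary points and the first search line contains none, four steps reach every point of the plane, including the global minimizers. These are existence results, and we do not settle dimensions three and higher.

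## 1 Introduction

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that attain their minimum and have a 1-Lipschitz gradient. A schedule $h\in\mathbf R^N$ generates the iterates

$$x_{k+1}=x_k-h_{k+1}\nabla f(x_k),\qquad k=0,\dots,N-1. \tag{1}$$

Worst-case analysis usually fixes the schedule and then looks for a hard function. We choose the instance first and the schedule second:

$$V_d(N)=\sup\Big\{\inf_{h\in\mathbf R^N} f(x_N)-f(x_\star)\ :\ f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\Big\}. \tag{2}$$

This is the error that remains when the stepsizes are chosen perfectly, so it measures the cost of moving only along the current gradient. It is a lower bound for every stepsize rule, adaptive or not.

One step minimizes any function in $\mathcal F_1$. A convex quadratic on $\mathbf R^d$ is minimized in at most $d$ steps, by using the reciprocals of its nonzero eigenvalues. A general convex function has no fixed eigenvalues, and its curvature may change at every scale. We show that in the plane this costs exactly two more steps:

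$$V_2(3)>0,\qquad V_2(4)=0. \tag{3}$$

Theorem 7 gives the second relation, with the infimum attained. Its four steps do not depend in number on the condition number, the smoothness constant, or the initial distance. It follows from Theorem 4, which concerns coercive functions that need not be convex. Theorem 8 gives five steps for convex functions and nonnegative schedules. Theorem 9 gives the first relation in (3), using a single function with condition number at most 25.

Bell [1] separated the scalar and planar worst cases of three-step gradient descent, and exhibited one planar function that witnesses the separation for all schedules in a small cube. Our question comes from that order of quantifiers, with the cube replaced by the set of all schedules. By (3), one planar instance can keep every three-step schedule away from the minimum, and none can do so for four steps. For schedules fixed in advance and unrestricted dimension, Altschuler and Parrilo obtained the silver rate [2], and Jeong and Hong proved it optimal [3]. Divilkovskiy improved its exponent with adaptive stepsizes [4]. Finite termination on quadratics belongs to the classical polynomial view of Richardson's method; see Young [5]. On planar quadratics, Barzilai and Borwein proved superlinear convergence of their rule [6], and Yuan gave a stepsize formula that terminates finitely [7]. These termination results use the linearity of the gradient. We use instead the angle through which it turns.

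## 2 Normal lines and reachable sets

Fix a $C^1$ function $f$ and a starting point $x_0$. Let $R_k$ be the set of values of $x_k$ over $h\in\mathbf R^k$, and let $R_k^+$ be the corresponding set for $h\in[0,\infty)^k$. Zero steps are allowed, so both sequences of sets increase. The *normal line* at a nonstationary point $x$ is $x+\mathbf R\nabla f(x)$. Thus $R_{k+1}$ consists of $R_k$ and the normal lines at its nonstationary points.

We call $f$ *coercive* if $f(x)\to+\infty$ as $\|x\|\to\infty$. The first lemma is a form of the classical fact that every point lies on a normal to a closed surface.

**Lemma 1 (The last step).** *Let $f\in C^1(\mathbf R^2)$ be coercive. For every $z$ and every $\rho>0$ there are $x$ and $h>0$ with $\|x-z\|>\rho$ and $x-h\nabla f(x)=z$.*

*Proof.* Let $m(r)$ be the maximum of $f$ on the circle of radius $r$ about $z$. By coercivity there are $s>r>\rho$ and $c>0$ with $m(s)-cs>m(r)-cr$. Let $x$ maximize $f(y)-c\|y-z\|$ over the annulus $r\le\|y-z\|\le s$. Then $x$ is not on the inner circle.

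Since $x$ maximizes $f$ on its own circle about $z$, we have $\nabla f(x)=\mu(x-z)$ for some $\mu$. Moving from $x$ toward $z$ is feasible, so $\mu\|x-z\|\ge c>0$. Take $h=1/\mu$. $\square$

Along a path on which $\nabla f\ne0$, the gradient has a continuous argument $\nu$. The *turning* of the path is the absolute difference between the values of $\nu$ at its endpoints.

**Lemma 2 (Sweeping).** *If a path $\gamma:[0,1]\to\mathbf R^2$ has turning greater than $\pi$, then the normal lines at its points cover the complement of a disc.*

*Proof.* Choose $\delta\in(0,\pi/2]$ so that the turning is at least $\pi+2\delta$. Put $n(s)=(\cos\nu(s),\sin\nu(s))$. A point $z$ with argument $\theta$ lies on the normal line at $\gamma(s)$ exactly when

$$\det\big(z-\gamma(s),n(s)\big)=\|z\|\sin(\nu(s)-\theta)-\det\big(\gamma(s),n(s)\big) \tag{4}$$

vanishes. On every closed interval of length $\pi+2\delta$, the sine takes a value at least $\sin\delta$ and a value at most $-\sin\delta$. Hence (4) changes sign whenever $\|z\|\sin\delta>\max_s\|\gamma(s)\|$. $\square$

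## 3 Termination in four steps

By these lemmas, it is enough to find a path in $R_2$ with turning greater than $\pi$. Define the open set

$$\mathcal O=\{(h_1,h_2)\in\mathbf R^2:\nabla f(x_2)\ne0\}.$$

### 3.1 Coercive functions

**Lemma 3 (Two steps turn the gradient).** *Let $f\in C^1(\mathbf R^2)$ be coercive. Suppose that $R_1$ contains no stationary point and that $\mathcal O$ is connected. Then for some path in $\mathcal O$, the corresponding path of points $x_2$ has turning greater than $\pi$.*

*Proof.* Suppose that every such path has turning at most $\pi$. The turning of a closed path is a multiple of $2\pi$, so it must be zero. Therefore $\nabla f(x_2)$ has a continuous argument $\nu$ on $\mathcal O$, and all its values lie in some interval $[m-\pi/2,m+\pi/2]$.

The axis $h_2=0$ lies in $\mathcal O$. By coercivity, the function $h_1\mapsto f(x_1)$ has positive derivative somewhere. At such a point $\langle\nabla f(x_1),\nabla f(x_0)\rangle<0$. Hence the range of $\nu(\cdot,0)$ is an interval of length greater than $\pi/2$, and so it contains $m$.

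Fix $h_1$ with $\nu(h_1,0)=m$. For every $h_2$, either $\nabla f(x_2)=0$ or its argument is within $\pi/2$ of $m$. In both cases

$$\frac{\partial}{\partial h_2}f(x_2)=-\langle\nabla f(x_2),\nabla f(x_1)\rangle\le0.$$

Thus $f$ is monotone along the whole normal line at $x_1$, which contradicts coercivity. $\square$

**Theorem 4 (Four-step reachability).** *Let $f\in C^1(\mathbf R^2)$ be coercive and let $x_0\in\mathbf R^2$.*

*(i) Either $R_2$ contains a stationary point, or $R_4=\mathbf R^2$. In particular, some real four-step schedule ends at a stationary point.*

*(ii) If $f$ has finitely many stationary points and $R_1$ contains none of them, then $R_4=\mathbf R^2$.*

*Proof.* Suppose first that the hypotheses of Lemma 3 hold. Lemmas 2 and 3 show that $R_3$ contains the complement of a disc. For any target $z$, Lemma 1 gives a point outside that disc from which one step reaches $z$. Hence $R_4=\mathbf R^2$.

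If $R_2$ contains no stationary point, then $\mathcal O=\mathbf R^2$ and those hypotheses hold. This proves (i), since a coercive function has a minimizer.

For (ii), it remains to show that $\mathcal O$ is connected. For each stationary point $s$, consider the closed set $B_s=\{(h_1,h_2):x_2=s\}$. It lies on the graph of the continuous function

$$h_1\longmapsto\frac{\langle x_1-s,\nabla f(x_1)\rangle}{\|\nabla f(x_1)\|^2}.$$

It omits the point of that graph above $h_1=0$, because $x_2\in R_1$ when $h_1=0$. The omitted point joins the regions above and below the graph, so $\mathbf R^2\setminus B_s$ is connected.

If two connected open sets cover the plane, their intersection is connected; this is the Mayer–Vietoris sequence with $H_1(\mathbf R^2)=0$. The sets $B_s$ are pairwise disjoint and finite in number. By induction, the complement $\mathcal O$ of their union is connected. $\square$

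**Corollary 5 (Global minimization).** *Let $f$ be coercive and real analytic on $\mathbf R^2$, with finitely many stationary points. From almost every $x_0$, some real four-step schedule ends at a global minimizer.*

*Proof.* For each stationary point $s$, the function $D_s(x)=\det(x-s,\nabla f(x))$ is analytic. Suppose that no $D_s$ vanishes identically. Then for almost every $x_0$ all the numbers $D_s(x_0)$ are nonzero, so $R_1$ contains no stationary point and Theorem 4(ii) applies.

If some $D_s$ vanishes identically, then $f$ is constant on circles about $s$. A second stationary point would give a whole circle of them. Thus $s$ is the only stationary point, hence the global minimizer, and Theorem 4(i) applies. $\square$

### 3.2 Convex functions

A differentiable convex function is $C^1$, and it is coercive when its set of minimizers is nonempty and bounded. The unbounded case is easier. We use the fact that, for a minimizer $z$ and a nonminimizer $x$,

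$$\langle\nabla f(x),x-z\rangle\ge f(x)-f(z)>0. \tag{5}$$

**Lemma 6 (Unbounded sets of minimizers).** *If a differentiable convex function on $\mathbf R^2$ has an unbounded set of minimizers, then $R_3^+$ contains a minimizer for every $x_0$.*

*Proof.* The minimizers form an unbounded closed convex set, which contains a half-line. Choose Euclidean coordinates in which this half-line is $\{(t,0):t\ge0\}$. Let $x=(u,v)$ be a nonminimizer with gradient $(f_u,f_v)$. Letting $z=(t,0)$ and $t\to\infty$ in (5) gives $f_u\le0$. There are three cases.

- If $u\ge0$, then (5) with $z=(u,0)$ gives $vf_v>0$. The positive step $h=v/f_v$ leads to the minimizer $(u-hf_u,0)$.
- If $u<0$ and $f_u<0$, the positive step $h=u/f_u$ leads to the line $u=0$. That point is a minimizer or falls under the first case.
- If $u<0$ and $f_u=0$, then (5) with $z=0$ gives $vf_v>0$. A positive step leads to $(u,0)$. By (5) again, that point is a minimizer or falls under the second case. $\square$

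**Theorem 7 (Exact minimization in four steps).** *Let $f:\mathbf R^2\to\mathbf R$ be differentiable and convex, with a minimizer. For every $x_0$ there is $h\in\mathbf R^4$ such that $x_4$ minimizes $f$. In particular, $V_2(N)=0$ for all $N\ge4$.*

*Proof.* Apply Theorem 4(i) if the set of minimizers is bounded, and Lemma 6 otherwise. $\square$

## 4 Nonnegative schedules

With nonnegative steps, each normal line is replaced by a ray. Rays cover less of the plane, and we use convexity to handle the part that they miss.

**Theorem 8 (Five nonnegative steps).** *Let $f:\mathbf R^2\to\mathbf R$ be differentiable and convex, with a minimizer. For every $x_0$, the set $R_5^+$ contains a minimizer.*

*Proof.* By Lemma 6 we may assume that $f$ is coercive. Put a minimizer at the origin, and suppose that $R_5^+$ contains no minimizer.

At every $x\in R_4^+$ we have $\langle\nabla f(x),x\rangle>0$ by (5). We also have $\det(x,\nabla f(x))\ne0$, since otherwise a positive step would reach the origin. The set $R_4^+$ is connected, so after a reflection we may assume

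$$\det(x,\nabla f(x))<0\qquad(x\in R_4^+). \tag{6}$$

This determinant is the derivative of $f$ with respect to the polar angle.

On the parameter set $[0,\infty)^4$, choose continuous arguments $\theta$ of $x_4$ and $\nu$ of $\nabla f(x_4)$ with

$$\theta-\pi/2<\nu<\theta. \tag{7}$$

Rotate the plane so that $\nu=0$ at $h=0$. Shorter schedules are padded with zeros. Let $\nu_k$ be the supremum of $\nu$ over $k$-step schedules.

Consider the ray leaving a point of $R_3^+$ with angles $(\theta',\nu')$. By (6), the polar angle increases along it from $\theta'$ toward $\nu'+\pi$. Hence $\nu>\nu'-\pi/2$ along the ray, by (7). Coercivity gives a point on the ray with $\cos(\nu-\nu')<0$, and there $\nu>\nu'+\pi/2$. It follows that

$$\nu_1\le\pi,\qquad \nu_2\ge\nu_1+\pi/2,\qquad \nu_3\ge\nu_2+\pi/2. \tag{8}$$

For large $r$, let $P_r$ be the point where the first ray crosses the circle of radius $r$ about the origin. Its polar angle $\theta_r$ is less than $\pi$ and tends to $\pi$. We claim the following.

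> If $1\le k\le3$ and $\varphi<\nu_k+\pi$, then for all large $r$, every angle $\theta\in[\theta_r,\varphi]$ is attained at radius $r$ by a nonnegative $(k+1)$-step schedule.

To see this, join $h=0$ by a segment to a $k$-step schedule with $\nu+\pi>\varphi$. The corresponding points $x_k$ form a bounded path. For large $r$, the ray from each of them crosses the circle exactly once. The crossing point varies continuously, starts at $P_r$, and has polar angle $\nu+\pi+O(1/r)$. The intermediate value theorem proves the claim.

Take $k=3$ in the claim and use (6). For every $\varphi<\nu_3+\pi$ and all large $r$,

$$\theta\longmapsto f(r\cos\theta,r\sin\theta)\quad\text{is strictly decreasing on }[\theta_r,\varphi]. \tag{9}$$

By periodicity, $\nu_3\le2\pi$. We now distinguish two cases.

*Suppose $\nu_1<\pi$.* Let $\nu^r\le\nu_1$ be the gradient angle at $P_r$. Reflect $P_r$ in the line spanned by $\nabla f(P_r)$ to obtain a point $Q$ on the same circle. Its polar angle may be taken to be $2\pi+2\nu^r-\theta_r$. This exceeds $\theta_r$ by (7), and it is at most $\pi+2\nu_1+o(1)$. By (8),

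$$\pi+2\nu_1<2\pi+\nu_1\le\nu_3+\pi.$$

So (9) gives $f(Q)<f(P_r)$ for large $r$. But $\langle\nabla f(P_r),Q-P_r\rangle=0$, and convexity gives $f(Q)\ge f(P_r)$.

*Suppose $\nu_1=\pi$.* Then (8) and $\nu_3\le2\pi$ force $\nu_2=3\pi/2$ and $\nu_3=2\pi$. By the claim with $k=1$, for large $t$ every point of the segment from $(0,-t)$ to $(2t,-t)$ is reached in two steps, with $\theta\in[3\pi/2,2\pi)$. At these points $\pi<\nu\le3\pi/2$, so the horizontal derivative of $f$ is nonpositive. Combining this with (9) on the circles of radii $\sqrt5\,t$ and $t$ gives

$$f(-2t,t)<f(2t,-t)\le f(0,-t)<f(-t,0).$$

The point $(-t,0)$ is the midpoint of $(-2t,t)$ and $(0,-t)$, so this contradicts convexity. $\square$

## 5 A planar function for all three-step schedules

**Theorem 9 (Three steps do not suffice).** *There are a $1/25$-strongly convex function $f\in\mathcal F_2$ with minimizer $0$, a point $x_0$ with $\|x_0\|=1$, and a constant $c>0$ such that*

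$$f(x_3)-f(0)\ge c\qquad\text{for every }h\in\mathbf R^3.$$

*In particular, $V_2(3)>0$.*

A step can reach the origin only from a point whose gradient is radial. We confine all such points to a thin region $\Omega$, and then arrange that $R_2$ avoids $\Omega$. Throughout this section,

$$x=(u,v),\qquad r=\|x\|,\qquad x^\perp=(-v,u),\qquad \xi=r/L,$$

where $L$ is a large constant that is chosen last.

### 5.1 Widths and the exceptional region

For $\xi\ge0$, define

$$\lambda(\xi)=\max\{\sqrt\xi-1,0\},\qquad \omega(\xi)=\frac{\xi}{\sqrt{1+\xi}},\qquad w(\xi)=\begin{cases}\xi,&\xi\le1,\\2\sqrt\xi-1,&\xi\ge1.\end{cases}$$

Then $2\lambda\le w$ and $\omega\le w\le\xi$. Moreover,

$$\lambda(\eta)+\big(1+\lambda(\eta)\big)\frac{\xi}{\eta}\ge w(\xi)\qquad(\xi\ge0,\ \eta>0). \tag{10}$$

For $\eta\le1$, the left side is at least $\xi$. For $\eta\ge1$, it equals $\sqrt\eta-1+\xi/\sqrt\eta$, which is at least $2\sqrt\xi-1$. If also $\xi\le1$, it exceeds $\xi$ by $(\sqrt\eta-1)(1-\xi/\sqrt\eta)\ge0$.

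The exceptional region is

$$\Omega=\Big\{x:\ u>0,\ -\tfrac9{10}w(\xi)\le v\le0\Big\}. \tag{11}$$

### 5.2 The function

We add three corrections to $r^2/2$.

The first tilts the gradient on the left half of the line $v=1$. Let

$$g(s)=\max\{0,\min\{1+3s,\ 1-3s/4\}\},\qquad G(s)=\int_{-\infty}^sg.$$

The function $g$ is supported on $[-1/3,4/3]$, with $g(0)=1$ and $-3/4\le g'\le3$. Put $p_1=0$ where $\lambda=0$, and elsewhere put

$$p_1=\begin{cases}\lambda^2\,G\big((v-1)/\lambda\big),&u\le0,\\ \lambda^2\,G\big(v/\lambda+4/3\big),&u\ge0.\end{cases} \tag{12}$$

For large $L$ the two formulas agree near the $v$-axis, since both arguments then lie on the same side of the support of $g$.

The second correction makes the angular derivative strictly negative outside $\Omega$. Let $\theta\in(0,2\pi]$ be the polar angle. Fix a smooth function $\Phi$ that equals $0$ on $(-\infty,-3/4]$ and $1$ on $[-1/4,\infty)$. Put $p_2(0)=0$ and

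$$p_2=\begin{cases}\omega^2\big(2\pi\Phi(v/\omega)-\theta\big),&u>0,\ v\le0,\\ -\omega^2\theta,&\text{otherwise}.\end{cases} \tag{13}$$

The term containing $\Phi$ cancels the jump of $\theta$ across the positive $u$-axis, and it vanishes near the negative $v$-axis. So $p_2$ is smooth away from the origin.

The third correction will make $v=1$ the first normal line. Fix a smooth $\chi$ supported on $[-1,1]$ with $0\le\chi\le1=\chi(0)$. Fix a smooth even $H$ supported on $[-3,3]$ that is nonincreasing on $[0,\infty)$ and has $H'=-1$ on $[1,2]$. Put

$$p_3=\chi(\xi-\xi_0)\,K\,H(v/K+1)\quad\text{for }u>0,\qquad p_3=0\quad\text{for }u\le0. \tag{14}$$

For large $L$, this vanishes near the $v$-axis.

Choose $K\ge1$ with $2\|H''\|_\infty/K\le1/100$. Choose $\varepsilon\in(0,1)$ with $2\pi\varepsilon\|\Phi''\|_\infty\le1/100$. Then choose $\xi_0>2$ with $\frac9{10}w(\xi_0-1)\ge4K$. For a parameter $\rho\in[0,2]$, define

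$$F=\tfrac12r^2+p_1+\varepsilon p_2+\rho p_3. \tag{15}$$

All implied constants below are independent of $L$ and $\rho$.

**Lemma 10 (Curvature and rotation).** *For large $L$ and every $\rho\in[0,2]$, the function $F$ is $1/5$-strongly convex, has a $5$-Lipschitz gradient, and is minimized at $0$. Furthermore,*

$$\det\big(x,\nabla F(x)\big)\le-\varepsilon\,\omega(\xi)^2\qquad(x\notin\Omega). \tag{16}$$

*Proof.* The term $\omega^2\theta$ has Hessian $O(L^{-2})$. Every other term in the corrections is locally of the form $P(\xi,v)$.

In (12) and (13), we have $P=a^2A(s)$ with $s=(v-v_0)/a$. Here $a$ is $\lambda$ or $\omega$, the constant $v_0$ is $0$ or $1$, the function $A$ is bounded, and $A'$ is Lipschitz with compact support. Differentiation gives

$$P_v=aA'(s),\qquad P_\xi=aa'\big(2A(s)-sA'(s)\big).$$

For both choices of $a$, the derivative $a'$ is bounded, and $aa'$ is Lipschitz and vanishes wherever $a$ does. It follows that $\nabla P$ is Lipschitz, including where $a$ vanishes, and that $P_\xi=O(\xi)$. The same conclusions are immediate for (14).

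For $p(x)=P(r/L,v)$ and $e_2=(0,1)$, the chain rule now gives

$$\nabla p=\frac{P_\xi}{L^2\xi}\,x+P_v\,e_2,\qquad \nabla^2p=P_{vv}\,e_2e_2^\top+O(L^{-1}), \tag{17}$$

the second relation holding almost everywhere. The correction $p_1$ contributes $P_{vv}\in[-3/4,3]$. Each of $\varepsilon p_2$ and $\rho p_3$ contributes at most $1/100$ in absolute value. Therefore $\frac15I\preceq\nabla^2F\preceq5I$ almost everywhere, for large $L$.

The gradient is locally Lipschitz away from the origin and is $O(r)$ near it. This proves the first assertion.

By (17), $\det(x,\nabla p)=uP_v$. We examine the three corrections.

- For $p_1$, this quantity is nonpositive when $u\le0$. When $u>0$, it vanishes unless $-\frac53\lambda\le v\le0$. That strip lies in $\Omega$, since $\frac53\lambda\le\frac56w$.
- For $p_3$, it can be positive only if $u>0$, $|\xi-\xi_0|\le1$, and $-4K\le v\le-K$. Such points lie in $\Omega$ by the choice of $\xi_0$.
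- For $p_2$, the factor $\Phi(v/\omega)$ varies only inside $\Omega$. Outside $\Omega$ the angular derivative of $p_2$ is $-\omega^2$.

Adding these contributions proves (16). $\square$

### 5.3 The first two steps

At $x=(t,1)$, formulas (12)–(17) give

$$\nabla F(x)=\mu x+\beta e_2-\sigma x^\perp=(\mu t+\sigma,\ \mu+\beta-\sigma t), \tag{18}$$

where

$$\mu=1+O(L^{-2}),\qquad \sigma=\frac{\varepsilon\omega^2}{r^2},\qquad \beta=\begin{cases}\lambda(\xi),&t\le0,\\-\rho\,\chi(\xi-\xi_0),&t>0.\end{cases}$$

Since $\omega^2\le\xi$, we have $0<\sigma r\le1/L$.

Consider $F_v(t,1)$ for $t\ge0$ and large $L$. When $\rho=0$, it is at least $1/2$. When $\rho=2$, it is negative at $\xi=\xi_0$. It depends continuously on $(\rho,t)$, and it depends on $\rho$ only for $t$ in a compact interval of positive numbers. So there is a least $\rho$ for which $F_v(t_0,1)=0$ at some $t_0>0$.

Fix this $\rho$ and put $x_0=(t_0,1)$. Then

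$$F_v(t,1)\ge0\qquad(t\ge0). \tag{19}$$

The gradient at $x_0$ is horizontal and nonzero, so $R_1$ is the line $v=1$.

**Lemma 11 (The second step avoids the exceptional region).** *For large $L$, we have $R_2\cap\Omega=\emptyset$.*

*Proof.* Let $x=(t,1)$ and $z=(z_1,z_2)\in\Omega$. The point $z$ lies on the normal line at $x$ only if

$$D=\det\big(z-x,\nabla F(x)\big)=z_1F_v+|z_2|F_u-\det\big(x,\nabla F(x)\big)$$

vanishes. We show that $D>0$.

If $t\ge0$, the first two terms are nonnegative by (18) and (19). The last term is positive by (16).

If $t<0$, put $\eta=\|x\|/L$ and $\zeta=\|z\|/L$, and write $\lambda=\lambda(\eta)$. By (18),

$$D=z_1(\mu+\lambda+\sigma|t|)+|z_2|(\sigma-\mu|t|)+\lambda|t|+\sigma\|x\|^2.$$

Discarding the terms containing $\sigma$ gives

$$\frac{D}{\mu|t|}>\frac{z_1}{|t|}\Big(1+\frac\lambda\mu\Big)+\frac\lambda\mu-|z_2|.$$

We have $|t|\le L\eta$. Also $|z_2|\le\frac9{10}w(\zeta)\le\zeta$, which implies $z_1\ge L\zeta\sqrt{1-L^{-2}}$. Using these bounds and then (10),

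$$\frac{D}{\mu|t|}>\big(1-O(L^{-2})\big)\Big[(1+\lambda)\frac\zeta\eta+\lambda\Big]-\frac9{10}w(\zeta)\ge\Big(\frac1{10}-O(L^{-2})\Big)w(\zeta)\ge0. \qquad\square$$

*Proof of Theorem 9.* Fix $L$ large enough for all the preceding statements. Let $x\notin\Omega$ be nonzero. By (16) and $\|\nabla F(x)\|\le5r$, the distance from the origin to the normal line at $x$ is at least

$$\delta(r)=\frac{\varepsilon\,\omega(r/L)^2}{5r}=\frac{\varepsilon}{5L}\cdot\frac{r}{L+r}.$$

This is a positive increasing function of $r$.

The points of $R_1$ lie outside $\Omega$ and have norm at least $1$. Hence every point of $R_2$ has norm at least $\delta(1)$. By Lemma 11 these points also lie outside $\Omega$, so every point of $R_3$ has norm at least $\delta(\delta(1))$. Strong convexity gives

$$F(x_3)-F(0)\ge\tfrac1{10}\,\delta(\delta(1))^2\qquad\text{for every }h\in\mathbf R^3.$$

Finally, put $f(y)=F(\|x_0\|y)/(5\|x_0\|^2)$ and start from $x_0/\|x_0\|$. This function belongs to $\mathcal F_2$ and is $1/25$-strongly convex. Its reachable sets are those of $F$ divided by $\|x_0\|$, so the positive lower bound carries over. $\square$

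**Scope.** The terminating schedules depend on the function and the starting point. We give no bound on their size and no way to compute them from gradient queries, and the objective may increase along them. For nonnegative schedules on planar convex functions, Theorems 8 and 9 leave the optimal number of steps as either four or five. We do not know whether $V_d(N)$ vanishes for some $N$ when $d\ge3$.
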